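# A Quadratic Threshold for Non-Log-Concave Sampling under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth potential, small relative Fisher information (FI) can be reached with polynomially many gradient queries, however multimodal the target is. Sahin et al. (2026) extend this guarantee to potentials with $\|\nabla^2V\|\le L_0+L_1\|\nabla V\|^\gamma$ and $\gamma\le1$. We determine how far any algorithm can raise the exponent: polynomial query complexity is possible if and only if $\gamma<2$. At $\gamma=2$, where optimization remains dimension-free, reaching FI of order $d^{-2}$ requires $\exp(\Omega(dL_1))$ queries. This holds with exact function values and gradients and an initial KL divergence of one. For $L_1\le1/8$, a new gradient moment bound yields a sampler that matches this exponent up to a universal constant. For $\gamma>2$, no finite budget of gradient queries suffices, even in dimension one. The exponential lower bound comes from a branching construction in which entropy pushes probability mass uphill into exponentially thin tubes.

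## 1 Introduction

We study the number of queries needed to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$ without log-concavity. Accuracy in total variation can require exponentially many queries, because a well-separated mode may be hard to find (Lee et al., 2018; He and Zhang, 2025). Balasubramanian et al. (2022) therefore proposed to ask only for small FI, the counterpart of a small gradient in optimization. Under global smoothness this task has polynomial complexity, and the rates have since been improved (Chewi and Wibisono, 2026; Chen et al., 2026b).

Sahin et al. (2026) let the curvature grow like the $\gamma$-th power of the gradient norm. For $0<\gamma\le1$, fixed $L_0,L_1$, and initial KL divergence $\mathcal O(d)$, their adaptive Langevin method (A-LMC) reaches FI at most $\varepsilon$ with $\mathcal O(d^{4/(2-\gamma)}/\varepsilon^2)$ expected queries. The exponent of $d$ has a pole at $\gamma=2$, outside the range they analyze. Does this pole belong to their proof or to the sampling problem?

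Optimization gives no reason to expect an obstruction there. Quadratic curvature growth occurs for logarithmic barriers and for the two-layer logistic loss. At $\gamma=2$, gradient descent with adaptive steps finds a point with $\|\nabla V\|^2\le\varepsilon$ in $\mathcal O(L_0\Delta/\varepsilon+L_1\Delta)$ iterations, where $\Delta$ is the initial optimality gap (Tyurin, 2025). The dimension does not appear.

A lower bound for sampling faces two difficulties. First, hiding an isolated mode is useless, since a law that ignores it can still have small FI. The hidden region must be one that the Langevin diffusion reaches quickly. Second, generalized smoothness forbids narrow wells, because the curvature bound at a critical point is $L_0$. A hard target must therefore keep its mass where the gradient is exponentially large, although descent from there leads to a wide region of much higher density.

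### 1.1 Contributions

We resolve both difficulties with a tree of tubes whose total volume grows faster than the density on them decays. Our results are as follows.

- **An exponential lower bound at $\gamma=2$.** Every randomized sampler needs $\exp(\Omega(dL_1))$ value and gradient queries (Theorem 3.1). Stationarity in sampling thus suffers a curse of dimension under an assumption for which stationarity in optimization does not.
- **A matching sampler.** We bound a gradient moment of order $1/(2L_1)$ under $\pi$ (Theorem 3.2). For $L_1\le1/8$, this gives a gradient-only sampler of cost $\exp(\mathcal O(dL_1))$ times a polynomial (Theorem 3.3). It also gives polynomial complexity for every $\gamma<2$.
- **Impossibility above the threshold.** For $\gamma>2$, the gradient query complexity is infinite already when $d=1$ (Theorem 3.5).

Exact gradients satisfy the BG-$p$ noise condition of Sahin et al. (2026), so the lower bounds also apply to their stochastic setting.

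## 2 Preliminaries

**Notation:** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $B(x,r)$ for a Euclidean ball, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. Derivatives of Lipschitz functions are understood almost everywhere (a.e.).

**Definition 2.1.** For $g=\mathrm d\mu/\mathrm d\pi$, set $\mathrm{KL}(\mu\|\pi)=\int g\log g\,\mathrm d\pi$ and $\mathrm{FI}(\mu\|\pi)=4\int\|\nabla\sqrt g\|^2\,\mathrm d\pi$. We set FI to $+\infty$ if the density or its weak gradient does not exist.

By Cauchy–Schwarz,
$$\int\|\nabla g\|\,\mathrm d\pi\le\sqrt{\mathrm{FI}(\mu\|\pi)}.\tag{1}$$

**Generalized Smoothness:** We use the symmetric condition of Chen et al. (2023), with no upper limit on the exponent.

**Assumption 2.2.** For given $L_0,L_1,\gamma>0$, the potential $V\in C^1(\mathbb R^d)$ has $\int e^{-V}<\infty$ and satisfies
$$\|\nabla V(y)-\nabla V(x)\|\le\|y-x\|\Big(L_0+L_1\sup_{z\in[x,y]}\|\nabla V(z)\|^\gamma\Big)\qquad\text{for all }x,y.$$

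We denote this class by $\mathcal V_\gamma(L_0,L_1)$. The inequality holds exactly when $\nabla V$ is locally Lipschitz and $\|\nabla^2V\|\le L_0+L_1\|\nabla V\|^\gamma$ a.e.

**Query Complexity:** A sampler knows the parameters and an initial law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)\le K_0$. It may use randomness, adaptive queries, and unlimited computation. The law $\mu$ of its output must satisfy $\mathrm{FI}(\mu\|\pi)\le\varepsilon$.

Let $Q^{\nabla}_\gamma$ be the least worst-case expected number of queries over $\mathcal V_\gamma(L_0,L_1)$ when a query returns $\nabla V(x)$. Let $Q^{V,\nabla}_\gamma\le Q^\nabla_\gamma$ be the same quantity when a query also returns $V(x)$.

## 3 Methods

We first construct hard targets at $\gamma=2$. We then show that the construction is optimal, which also settles the range $\gamma<2$. The last subsection treats $\gamma>2$.

### 3.1 An Exponential Lower Bound under Quadratic Growth

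Regard one coordinate $s$ as a height, and let $k\approx d$ and $\beta\asymp1/L_1$. At height $s$, the cross-section of our target is a union of balls in $\mathbb R^k$ with radius of order $s$. The density inside them is $s^\beta$. The potential then has slope $\beta/s$, which permits curvature of order $\beta/s^2$, as tubes of this width require.

As $s$ decreases, each ball repeatedly splits into $2^{k/2}$ balls that are smaller by a factor $\sqrt2$. We also inflate all radii by $s^{-(\beta+2)/k}$, so that the mass at height $s$ is proportional to $s^{-2}$. The inflation stays below two until $s$ reaches $\delta\approx2^{-k/(\beta+2)}$. Mass therefore collects at this exponentially small scale, where a feature of width $\delta$ can be hidden.

Three devices make this precise. A linear code splits each ball into congruent convex pieces with no loss of volume, so no bottleneck forms. Nested lattices route the pieces without collisions over distances comparable to their radii. Lasry–Lions regularization then removes the corners without introducing a factor of $d$ into the Hessian.

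**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $L_0>0$, $0<L_1\le1$, $K_0\ge1$, and $d\ge C/L_1^2$. If $\varepsilon\le L_0e^{-C/L_1}d^{-2}$, then*
$$Q_2^{V,\nabla}\ge\exp(c\,dL_1).$$

The proof is in Appendix A.2.

**Remark 1.** The same proof applies if a query returns $V$ on an infinitesimal neighborhood of the query point. Higher derivatives therefore do not help.

### 3.2 A Matching Sampler

Sahin et al. (2026) control $J=\mathbb E_\pi\|\nabla V\|^2$ by integration by parts. At $\gamma=2$ that argument gives $J\le dL_0+dL_1J$, which says nothing once $dL_1\ge1$. We instead follow a descent curve from each point and compare the gain in density with the loss in volume.

**Theorem 3.2.** *If $V\in\mathcal V_2(L_0,L_1)$ and $L_1\le1$, then*
$$\mathbb E_\pi\Big(1+\frac{L_1}{L_0}\|\nabla V\|^2\Big)^{1/(4L_1)}\le C^{\,d+1/L_1}.$$

Very steep regions are thus rare enough that a sampler may restart whenever it meets one. Define the local scale
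$$r(x)=\big(L_0L_1+L_1^2\|\nabla V(x)\|^2\big)^{-1/2}.\tag{2}$$
Given a threshold $r_*$ and an integer $n$, set $h=L_1r_*$ and $\phi(u)=\min\{1,2d(1-\|u\|/h)_+\}$. The sampler repeats the following trial until it returns a point.

1. Draw $X_0\sim\mu_0$, and draw $I$ uniformly from $\{0,\dots,n-1\}$.
2. For $i=0,\dots,I$, abort the trial if $r(X_i)<2r_*$. Otherwise draw $Y_i$ uniformly from $B(X_i,h)$, and then draw $X_{i+1}$ from $\pi$ conditioned on $B(Y_i,h)$.
3. Return $X_{I+1}$ with probability $\phi(X_{I+1}-Y_I)^2$. Otherwise abort.

Each conditional draw can be made exactly with $\mathcal O(1)$ expected gradient queries.

**Theorem 3.3.** *Let $L_1\le1/8$ and $W=1+d^2(K_0+1)L_0/(L_1\varepsilon)$. For suitable $r_*$ and $n$, this sampler shows that*
$$Q_2^\nabla\le Ce^{CL_1(d+K_0)}\,W^{1+8L_1}.$$

**Corollary 3.4.** *Fix $L_0,L_1>0$.*

1. *If $\gamma<2$, then $Q^\nabla_\gamma$ is bounded by a polynomial in $d$, $K_0$, and $1/\varepsilon$.*
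2. *If $\gamma\ge2$, $K_0\ge1$, and $\varepsilon=d^{-3}$, then $Q_\gamma^{V,\nabla}\ge e^{\Omega(d)}$.*
3. *If $L_1\le1/8$, $1\le K_0\le d$, and $\varepsilon=d^{-3}$, then for all sufficiently large $d$,*
$$c\,dL_1\le\log Q_2^{V,\nabla}\le\log Q_2^\nabla\le C\,dL_1.$$

The proofs are in Appendices A.3 and A.4.

**Remark 2.** Passing beyond $\gamma=1$ requires a change of algorithm. The potential $V(x)=e^{x^4}$ satisfies Assumption 2.2 for every $\gamma>1$, and the time-averaged law of A-LMC has infinite FI for every step size and horizon (Appendix A.6). The restriction $\gamma\le1$ of Sahin et al. (2026) is therefore exact for their method.

### 3.3 Impossibility under Superquadratic Growth

When $\gamma>2$, the gradient can rise to any value and fall again while the potential changes by a bounded amount. A unit jump in $V$ can then be placed in an arbitrarily short interval that gradient queries cannot locate.

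**Theorem 3.5.** *Let $d=1$, $\gamma>2$, and $L_0,L_1>0$. There are $K_0<\infty$ and $\varepsilon>0$, depending only on $\gamma,L_0,L_1$, for which $Q_\gamma^\nabla=\infty$.*

The proof is in Appendix A.5.

## 4 Conclusion

FI guarantees with polynomially many queries extend to every subquadratic power of the gradient and to no higher power. At the quadratic threshold with $L_1\le1/8$, the logarithm of the query complexity has order $dL_1$.

Our lower bound requires accuracy of order $d^{-2}$ and $L_1\gtrsim d^{-1/2}$. We do not know whether it persists at constant accuracy or for smaller $L_1$. We also give no upper bound at $\gamma=2$ with $L_1>1/8$, and we have not optimized the polynomial factors.

## Appendix A: Auxiliary Statements and Proofs

### A.1 Auxiliary results

We use three published facts.

- **(F1)** For every even $k$, there is a binary linear code of length $k$, dimension $k/2$, and minimum distance at least $k/10$. This follows from the bound of Varshamov (1957), since $\sum_{i\le k/10}\binom ki<2^{k/2}$.
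- **(F2)** If $f:\mathbb R^d\to\mathbb R$ is bounded and Lipschitz and $t>0$, then
$$z\mapsto\sup_y\inf_{y'}\Big\{f(z+y+y')+\frac{\|y'\|^2}{4t}-\frac{\|y\|^2}{2t}\Big\}$$
has a $(1/t)$-Lipschitz gradient (Lasry and Lions, 1986).
- **(F3)** A log-concave probability measure whose support has diameter $\Delta$ satisfies $\mathbb E|g-\mathbb Eg|\le C\Delta\,\mathbb E\|\nabla g\|$ for all Lipschitz $g$. This is the functional form of the isoperimetric inequality of Lovász and Simonovits (1993).

**Lemma A.1 (One-dimensional comparison).** *Let $\omega>0$ be integrable on $\mathbb R$. Suppose that $\int_t^\infty\omega\le B\omega(t)$ for $t\ge t_*$ and $\int_{-\infty}^t\omega\le B\omega(t)$ for $t\le t_*$. Then every locally absolutely continuous $f\ge0$ satisfies $\int|f-f(t_*)|\,\omega\le B\int|f'|\,\omega$. If a set $J$ carries at least a fraction $\alpha$ of the mass of $\omega$, then*
$$\alpha\int f\omega\le\int_Jf\omega+2B\int|f'|\,\omega.$$

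*Proof.* For the first claim, write $f(t)-f(t_*)=\int_{t_*}^tf'$ and apply Fubini's theorem. For the second, use the first to replace $f$ by $f(t_*)$, once on $\mathbb R$ and once on $J$. ∎

The next lemma smooths a function at a scale that varies with position. Its constants do not depend on the dimension.

**Lemma A.2 (Smoothing at a variable scale).** *Let $\varrho:\mathbb R^d\to(0,\infty)$ be 1-Lipschitz, let $U$ be locally Lipschitz with $\|\nabla U\|\le1/\varrho$, and let $0<\epsilon\le1/14$. There is a function $\widetilde U$ with locally Lipschitz gradient such that:*

1. *$|\widetilde U-U|\le1$ and $\|\nabla^2\widetilde U\|\le C/(\epsilon\varrho^2)$.*
2. *If $e$ is a unit vector and $\partial_eU\le-a$ a.e. on $B(z,\varrho(z)/2)$, then $\partial_e\widetilde U(z)\le-a+C\epsilon/\varrho(z)$.*
3. *The value $\widetilde U(z)$ depends only on the restrictions of $U$ and $\varrho$ to $B(z,\varrho(z)/2)$.*

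*Proof.* For $\Lambda,l>0$, define
$$\mathsf S_{\Lambda,l}f(z)=\sup_{\|y\|\le2l}\ \inf_{\|y'\|\le4l}\Big\{f(z+y+y')+\frac{\Lambda\|y'\|^2}{4l}-\frac{\Lambda\|y\|^2}{2l}\Big\}.$$
This operator reads $f$ only within distance $6l$. It is monotone, fixes constants, and commutes with translations and with adding constants. Hence a bound $\partial_ef\le-a$ on $B(z,7l)$ passes to $\mathsf S_{\Lambda,l}f$ near $z$.

Suppose $f$ is $\Lambda$-Lipschitz on $B(z,7l)$. Replacing it by a bounded $\Lambda$-Lipschitz extension changes nothing near $z$ and makes the constraints on $y,y'$ redundant. By direct estimation and (F2), near $z$,
$$|\mathsf S_{\Lambda,l}f-f|\le\Lambda l,\qquad\|\nabla\mathsf S_{\Lambda,l}f\|\le\Lambda,\qquad\|\nabla^2\mathsf S_{\Lambda,l}f\|\le\Lambda/l.\tag{3}$$

For $j\in\mathbb Z$, set
$$\zeta_j=\mathsf S_{2^j,\,2^{-j}/100}\big[\min\{1,(2^j\varrho-2)_+\}\big],\qquad U_j=\mathsf S_{2^{j+1},\,\epsilon2^{-j}}U,\qquad\widetilde U=\sum_j(\zeta_j-\zeta_{j-1})U_j.$$
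The function $\zeta_j$ takes values in $[0,1]$. It vanishes where $2^j\varrho\le1.9$ and equals one where $2^j\varrho\ge3.1$. The weights $\zeta_j-\zeta_{j-1}$ are therefore nonnegative and sum to one.

Near $z$, only indices with $1<2^j\varrho(z)<8$ contribute, and there are at most three of them. This proves item 3.

For those indices, $U$ is $2^{j+1}$-Lipschitz on $B(z,\varrho(z)/2)$. Thus (3) gives $|U_j-U|\le2\epsilon$, $\|\nabla U_j\|\le C/\varrho$, and $\|\nabla^2U_j\|\le C/(\epsilon\varrho^2)$. The weights have gradients at most $C/\varrho$ and Hessians at most $C/\varrho^2$. Their derivatives sum to zero, so in the product rule each undifferentiated $U_j$ may be replaced by $U_j-U$. Items 1 and 2 follow. ∎

### A.2 Proof of Theorem 3.1

We build the tree, turn it into a family of potentials, show that small FI forces mass into a hidden slab, and count the queries needed to find that slab.

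Let $d=k+2$ with $k$ even. Odd dimensions are handled at the end. Fix $\beta\ge1$, assume $k\ge C\beta^2$ for a large $C$, and set
$$t_j=2^{-j/2},\qquad n=\Big\lfloor\frac{2k}{\beta+2}\Big\rfloor,\qquad\delta=t_n,\qquad\sigma(s)=\min\{1,s\vee\delta\}.$$
Note that $\delta^{-(\beta+2)/k}\le2$. Let $\mathbb B$ be the unit ball of $\mathbb R^k$.

#### A.2.1 The branching tree

**Splitting a ball.** Embed the code from (F1) as $\mathcal U\subset\{\pm k^{-1/2}\}^k$. It consists of $N=2^{k/2}$ unit vectors at mutual distance at least $1/2$. For every $\lambda>0$, the Voronoi cells of $\lambda\mathcal U$ are the convex cones
$$\Gamma_u=\{y:\langle y,u\rangle\ge\langle y,u'\rangle\text{ for all }u'\in\mathcal U\}.$$
Because the code is linear, coordinate sign changes permute these cones transitively.

Put $v(\lambda,R)=\operatorname{vol}(\lambda\mathcal U+R\mathbb B)/\operatorname{vol}\mathbb B$. This function is homogeneous of degree $k$ and is continuous and strictly increasing in $R$. By inclusion of sets,
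$$v(\lambda,R)\le v(\lambda',R+|\lambda-\lambda'|).\tag{4}$$
It is also nondecreasing in $\lambda$. Indeed, its numerator equals $N\operatorname{vol}((\Gamma_u-\lambda u)\cap R\mathbb B)$, and the set $\Gamma_u-\lambda u$ grows with $\lambda$ because $u\in\Gamma_u$.

Define $R(\lambda)$ by $v(\lambda,R(\lambda))=1$. Then $R$ is nonincreasing and 1-Lipschitz, with $R(0)=1$. For $\lambda\ge3$ we have $R(\lambda)=2^{-1/2}$, since balls of that radius are disjoint.

**Destinations.** Among lattices that contain $\mathbb Z^k$ and have minimum distance at least one, choose $\Lambda$ of least covolume. Every $y\in\frac12\Lambda$ lies within distance one of $\Lambda$. Otherwise $\Lambda\cup(y+\Lambda)$ would be an admissible lattice of smaller covolume.

Choose a lattice $\Lambda\subset\Lambda'\subset\frac12\Lambda$ with both indices equal to $N$. Set $\Lambda_{2i}=2^{-i}\Lambda$ and $\Lambda_{2i+1}=2^{-i}\Lambda'$. Then $\Lambda_j$ has minimum distance at least $t_j/2$.

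Let $J_j$ contain one shortest representative of each coset in $\Lambda_{j+1}/\Lambda_j$. Its $N$ elements have norm at most $2t_j$. Define $\mathcal P_0=\{0\}$ and $\mathcal P_{j+1}=\mathcal P_j+J_j$, so that $|\mathcal P_j|=N^j=t_j^{-k}$.

Choose a bijection $\iota_j:\mathcal U\to J_j$ that maximizes $\sum_u\langle u,\iota_j(u)\rangle$. For $u,u'\in\mathcal U$ and $p,p'\in\mathcal P_j$,
$$\langle u-u',\iota_j(u)-\iota_j(u')\rangle\ge0,\qquad\big\langle p-p',\,(p+\iota_j(u))-(p'+\iota_j(u'))\big\rangle\ge0.\tag{5}$$
The first inequality holds because a transposition cannot improve $\iota_j$. The second holds because $p$ is a nearest point of $\Lambda_j$ to $p+\iota_j(u)$, and likewise for $p'$.

**Centers and radii.** For each height $s$ we define a finite set of centers $\mathcal X_s\subset\mathbb R^k$ and a radius $\rho(s)$. Generation $j\in\{0,\dots,n-1\}$ occupies $[t_{j+1},t_j]$, whose midpoint we call $s_j$. On this interval set
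$$a(s)=b\,t_j\,s^{-(\beta+2)/k}\in[bt_j,2bt_j],\qquad b=10^{-4}.$$
Centers are indexed by $(p,u)\in\mathcal P_j\times\mathcal U$. Those with the same $p$ are called siblings.

- *Splitting phase.* As $s$ decreases from $t_j$ to $s_j$, let $\lambda(s)$ increase linearly from $0$ to $40$. The centers are $p+a(s)\lambda(s)u$, and $\rho=aR(\lambda)$.
- *Routing phase.* As $s$ decreases from $s_j$ to $t_{j+1}$, each center moves linearly from $p+40a(s_j)u$ to $p+\iota_j(u)$, and $\rho=a/\sqrt2$.

These definitions agree at all phase boundaries. Extend $\mathcal X_s$ and $\rho$ to be constant for $s\ge1$ and for $s\le\delta$.

**Lemma A.3 (Geometry of the tree).**

1. *We have $b\sigma/2\le\rho\le3b\sigma$. The radius and the paths of the centers are $C$-Lipschitz in $s$.*
2. *Distinct centers are at least $10\rho$ apart, unless they are siblings in a splitting phase with $\lambda<20$. When $\lambda\le1/30$, siblings are within $\rho/10$ of each other.*
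3. *We have $\operatorname{vol}(\mathcal X_s+\rho\mathbb B)=b^k\sigma^{-\beta-2}\operatorname{vol}\mathbb B$. For $0\le\epsilon\le1$, replacing $\rho$ by $(1-\epsilon)\rho$ multiplies this volume by a factor between $(1-\epsilon)^k$ and $(1-\epsilon/60)^k$.*

*Proof.* Item 1 follows from the definitions, since each phase has length comparable to $t_j$.

During splitting, the distance between siblings lies in $[a\lambda/2,2a\lambda]$, and $a/\sqrt2\le\rho\le a$. Other pairs are at least $t_j/2-160bt_j$ apart.

For routing, observe that if two vectors have nonnegative inner product and norms at least $l$, then their convex combinations have norm at least $l/\sqrt2$. By (5), siblings therefore stay at least $20bt_j/\sqrt2\ge10\rho$ apart. Other pairs stay at least $t_j/4-160bt_j\ge10\rho$ apart, where the subtracted term bounds the offsets $40a(s_j)u$. This proves item 2.

In both phases the volume is $N^ja^k\operatorname{vol}\mathbb B$, which is the stated value. When the balls are disjoint, the factor in item 3 is $(1-\epsilon)^k$. During splitting it is $v(\lambda,(1-\epsilon)R)$. Put $\epsilon'=\epsilon R/(R+\lambda)\ge\epsilon/60$. Monotonicity in $\lambda$ and (4) give
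$$v\big((1-\epsilon)\lambda,(1-\epsilon)R\big)\le v\big(\lambda,(1-\epsilon)R\big)\le v\big((1-\epsilon')\lambda,(1-\epsilon')R\big).$$
Homogeneity completes the proof. ∎

#### A.2.2 The potentials and their generalized smoothness

Write $z=(s,\xi,x)\in\mathbb R\times\mathbb R\times\mathbb R^k$. For a hidden parameter $\theta\in[0,1]$, let
$$\chi(s,\xi)=\delta^{-1}\min\{(\delta-s)_+,(\delta-|\xi-\theta|)_+\}.$$
For a weight $w\in[2\delta,1]$ to be fixed later, choose $\kappa\in[0,2\log(1/\delta)]$ such that
$$\int_{-\delta}^{\delta}e^{\kappa(1-|t|/\delta)}\,\mathrm dt=w.$$
This is possible because the integral equals $2\delta$ at the lower endpoint and is at least $2$ at the upper endpoint.

From now on, $\rho$ denotes the enlarged radius $\rho(s)e^{\kappa\chi/k}$. The enlargement is by a factor of at most two. It occurs only for $s<\delta$, where centers are at least $\delta/2$ apart. Hence $\rho\asymp\sigma$, $\|\nabla\rho\|\le C$, and Lemma A.3(2) remains valid. The volume in Lemma A.3(3) gains a factor $e^{\kappa\chi}$.

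With a large universal constant $A$, define
$$D=\operatorname{dist}(x,\mathcal X_s),\qquad q=\frac D\rho,\qquad\tau(s)=\Big|\int_s^1\frac{\mathrm dt}{\sigma(t)}\Big|,\qquad\eta=\frac{e^{-A\tau-D}}{4k},$$
$$U=\tau+\int_{1/2}^{q\vee1/2}\frac{\mathrm dt}{(1-t)\vee\eta}.\tag{6}$$
The integral is a logarithmic barrier at the tube wall $q=1$, continued to a finite function outside the tubes. Put
$$m=(1-q)\vee\eta,\qquad P=\frac{\mathbf 1_{\{q>1/2\}}}m,\qquad E=\frac{(q-1+\eta)_+}\eta,\qquad G=\frac{1+q}m.$$
Differentiating (6) gives
$$\nabla U=\nabla\tau+P\,\nabla q+E\,(A\nabla\tau+\nabla D).\tag{7}$$
Checking the ranges $q\le1/2$, $1/2<q\le2$, and $q>2$ shows that
$$\max\{1,P,E\}\le G\le3\max\{1,P,E\}.$$
Moreover, $\|\nabla D\|\le C$ and $\|\nabla q\|\le C(1+q)/\sigma$, with constants independent of $A$.

The next lemma shows that $U$ is steep everywhere except near the root of the tree.

**Lemma A.4 (A descent direction).** *There are universal constants $c_0$ and $A$ with the following property. For every $z$ outside $\mathcal T=\{s\ge1-c_0,\ q\le3/4\}$, there is a vector $e$ with zero $\xi$-component and $\|e\|\le C$ such that $\partial_eU\le-cG/\sigma$ a.e. on $\mathcal B=B(z,c_0\sigma(s))$.*

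*Proof.* Take $c_0$ so small that the following hold on $\mathcal B$. The point $x$ and the centers move by less than $\rho/1000$. The value of $q$ changes by less than $(1+q(z))/100$. Within a splitting phase, $\lambda$ changes by less than $1/100$. Recall that $\nabla_xD$ is a.e. the unit vector pointing away from the nearest center.

*Case 1: $s\ge1-c_0$ and $q(z)>3/4$.* For small $c_0$, all centers lie within $\rho/10$ of the origin. Take $e=(0,0,-x/\|x\|)$. On $\mathcal B$ we have $\partial_eD\le-1/2$, $\partial_eq\le-1/2$, and $q>1/2$. By (7), $\partial_eU\le-(P+E)/2\le-G/6$. This suffices because $\sigma\asymp1$ here.

In the remaining cases $s<1-c_0$, so $\partial_s\tau=-1/\sigma$ on $\mathcal B$.

*Case 2: $q(z)>2$.* Take $e=(1,0,0)$. On $\mathcal B$ we have $E\ge G/4$. Hence $\partial_eU\le(CG-AE)/\sigma\le-G/\sigma$ when $A$ is large.

*Case 3: $q(z)\le2$.* It suffices to find $e=(1,0,e_x)$ with $\|e\|\le C$ such that
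$$\partial_eq\le-1/\sigma\quad\text{a.e. on }\mathcal B\cap\{q>1/2\}.\tag{8}$$
Indeed, $A\partial_e\tau+\partial_eD\le0$ for large $A$, so (7) then gives $\partial_eU\le-(1+P)/\sigma\le-cG/\sigma$. If $q(z)\le0.4$, the set in (8) is empty. Otherwise there are two possibilities.

Suppose first that $s$ lies in a splitting phase with $1/30\le\lambda\le20$. On $\mathcal B$, the nearest centers share one parent $p$, and
$$q=\frac\lambda{R(\lambda)}\operatorname{dist}\Big(\frac{x-p}{a\lambda},\,\mathcal U\Big).$$
The vector field $X=(1,0,(\log(a\lambda))'(x-p))$ preserves $(x-p)/(a\lambda)$. Since $R$ is nonincreasing and $\lambda'\le-100/\sigma$, we obtain $\partial_Xq\le q\lambda'/\lambda\le-2/\sigma$ wherever $q>1/2$. On $\mathcal B$, the field $X$ has norm at most $C$ and Lipschitz constant at most $C/\sigma$. Thus $e=X(z)$ satisfies (8) when $c_0$ is small.

For all other $s$, let $x_*$ be a center nearest to $x$. By Lemma A.3(2), every center is either within $\rho/10$ of $x_*$ or at least $10\rho$ away from it. Throughout $\mathcal B$, the nearest center therefore lies within $\rho/9$ of $x_*$. Since $\|x-x_*\|\ge0.4\rho$, the unit vector $y=(x-x_*)/\|x-x_*\|$ satisfies $\langle\nabla_xD,y\rangle\ge1/2$ on $\mathcal B$. Taking $e_x=-Ky$ with a large universal $K$ gives $\partial_eq\le C/\sigma-K/(2\rho)\le-1/\sigma$. ∎

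Set $\varrho=c_1\sigma/G=c_1\sigma m/(1+q)$. By (7), $\|\nabla U\|\le CG/\sigma$. The function $\sigma/G$ is $C$-Lipschitz, because $m\le1$ and $\sigma\|\nabla m\|+\sigma\|\nabla q\|\le C(1+q)$. For a small universal $c_1\le c_0$, the pair $(U,\varrho)$ therefore meets the hypotheses of Lemma A.2.

Apply that lemma with a sufficiently small universal $\epsilon$, and define
$$V_\theta=\beta\widetilde U+\xi^2/2,\qquad\pi_\theta\propto e^{-V_\theta}.$$
Then $\|\nabla^2V_\theta\|\le1+C\beta/\varrho^2$. On $\mathcal T$ we have $\varrho\ge c$. Outside $\mathcal T$, Lemmas A.2(2) and A.4 give $\|\nabla V_\theta\|\ge c\beta/\varrho$. Consequently, for a universal $C_*\ge1$,
$$\|\nabla^2V_\theta\|\le C_*\beta+\frac{C_*}\beta\|\nabla V_\theta\|^2\quad\text{a.e.}\tag{9}$$

Let $V_\star$ be the potential obtained with $\chi\equiv0$. Then
$$V_\theta=V_\star\quad\text{outside the slab }H_\theta=\{|\xi-\theta|\le2\delta\}.\tag{10}$$
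To see this, note that $U$ and $\varrho$ are altered only on $\{s<\delta,\ |\xi-\theta|<\delta\}$, where $\varrho\le\delta$. Since $\varrho$ is 1-Lipschitz, any ball $B(z,\varrho(z)/2)$ meeting this set has radius at most $\delta$. Lemma A.2(3) now gives (10).

#### A.2.3 Small FI forces mass into the hidden slab

**Proposition A.5.** *The function $e^{-V_\theta}$ is integrable, and every probability measure $\mu$ satisfies*
$$\mu(H_\theta)+k\sqrt{\mathrm{FI}(\mu\|\pi_\theta)}\ge e^{-C\beta}w.$$

*Proof.* Let $\nu$ have density $e^{-\beta U-\xi^2/2}$, which is within a factor $e^{\beta}$ of $e^{-V_\theta}$. Let $\nu^\circ$ be the corresponding measure with hard walls, whose density is
$$e^{-\beta\tau-\xi^2/2}\varphi(q)^\beta,\qquad\varphi(q)=\min\{1,2(1-q)_+\}.$$
Then $\nu^\circ\le\nu$, with equality on $\{q\le1-\eta\}$. Fix a bounded smooth $g\ge0$ with bounded gradient.

*Step 1: removing the exterior.* Fix $(s,\xi)$. In this step, integrals are over $x$ only. Let $K$ be a convex subset of a Voronoi cell of $\mathcal X_s$ that contains the cell's center. Along rays from that center, (7) gives $\partial_DU\ge P/\rho$.

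For bounded Lipschitz $f\ge0$, integrate the derivative of $D^{k-1}\min\{q,1\}fe^{-\beta U}$ along each ray in $K$. The boundary term is nonnegative, and $\min\{q,1\}\ge1/2$ wherever $P\ne0$. It follows that
$$\beta\int_KfP\,\mathrm d\nu\le2k\int_Kf\,\mathrm d\nu+2\rho\int_K\|\nabla_xf\|\,\mathrm d\nu.\tag{11}$$
The same calculation applies to $\nu^\circ$, with $P$ replaced by $P^\circ=\mathbf 1_{\{q>1/2\}}/(1-q)$.

On $\{q>1-\eta\}$ we have $P\ge4k$. Summing (11) over the Voronoi cells bounds the integral of $g$ over this set by $\frac12\int g\,\mathrm d\nu+\frac12\int\|\nabla g\|\,\mathrm d\nu$. Hence, on every slice,
$$\int g\,\mathrm d\nu\le2\int g\,\mathrm d\nu^\circ+\int\|\nabla g\|\,\mathrm d\nu.\tag{12}$$

*Step 2: averaging over $x$.* Let $\bar g(s,\xi)$ be the conditional mean of $g$ under $\nu^\circ$. It is locally Lipschitz. We claim that
$$\|\nabla\bar g\|\le Ck\,\mathbb E_{\nu^\circ}\big[\|\nabla g\|\,\big|\,s,\xi\big]\quad\text{a.e.}\tag{13}$$

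Near any $(s,\xi)$ off the phase boundaries, the slice's support is covered by *fixed* convex cells with disjoint interiors. During splitting, use $(p+\Gamma_u)\cap B(p,t_j/5)$. Otherwise, use balls of radius $2\rho$ about the current centers. By symmetry all cells carry equal mass, so $\bar g$ is the arithmetic mean of the cell averages $\mathbb E_Kg$.

For $\partial\in\{\partial_s,\partial_\xi\}$,
$$\partial\,\mathbb E_Kg=\mathbb E_K\partial g-\beta\,\mathbb E_K\big[(g-\mathbb E_Kg)P^\circ\partial q\big].$$
On the support, $|\partial q|\le C/\rho$. By (11) with $f=|g-\mathbb E_Kg|$, the last term has absolute value at most
$$\frac{Ck}\rho\,\mathbb E_K|g-\mathbb E_Kg|+C\,\mathbb E_K\|\nabla g\|.$$
The measure on each cell is log-concave and has support of diameter at most $2\rho$. Thus (F3) proves (13).

*Step 3: the marginal of $(s,\xi)$.* The layer-cake formula gives
$$\int\varphi(q)^\beta\,\mathrm dx=\int_0^1\beta t^{\beta-1}\operatorname{vol}\{q\le1-t/2\}\,\mathrm dt.$$
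Let $I_\beta=\int_0^1\beta t^{\beta-1}(1-t/2)^k\,\mathrm dt$. By Lemma A.3(3), the ratio of the displayed quantity to $\operatorname{vol}\{q\le1\}$ lies in $[I_\beta,60^\beta I_\beta]$. The upper bound uses the substitution $t\mapsto t/60$.

With $Z_*=I_\beta b^k\operatorname{vol}\mathbb B$, the marginal density of $\nu^\circ$ therefore lies between $Z_*M$ and $60^\beta Z_*M$, where
$$M(s,\xi)=M_1(s)\,e^{\kappa\chi-\xi^2/2},\qquad M_1(s)=\begin{cases}e^{-\beta(s-1)},&s\ge1,\\ s^{-2},&\delta\le s\le1,\\ \delta^{-2}e^{-\beta(\delta-s)/\delta},&s\le\delta.\end{cases}$$
Taking $g=1$ in (12) also gives
$$e^{-\beta}Z_*M\le\int e^{-V_\theta}\,\mathrm dx\le e^{C\beta}Z_*M.\tag{14}$$
This proves integrability.

*Step 4: two one-dimensional comparisons.* For $|\xi-\theta|>2\delta$ we have $\chi=0$. The weight $M_1$ satisfies Lemma A.1 with $t_*=\delta$ and $B=1$. Its total mass is at most $2/\delta$, and $[-\delta,0]$ carries mass at least $e^{-2\beta}/\delta$. Therefore
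$$\int_{H_\theta^c}\bar gM\le2e^{2\beta}\Big(\int_{\{-\delta\le s\le0\}}\bar gM+2\int|\partial_s\bar g|M\Big).$$

For $s\in[-\delta,0]$, the weight in $\xi$ is $\exp\{\kappa(1-|\xi-\theta|/\delta)_+-\xi^2/2\}$. This is a Gaussian multiplied by a factor that is nonincreasing away from $\theta\in[0,1]$. It therefore satisfies Lemma A.1 with $t_*=\theta$ and $B\le C$. The interval $[\theta-\delta,\theta+\delta]$ carries a fraction at least $cw$ of its mass, so
$$\int_{\{-\delta\le s\le0\}}\bar gM\le\frac Cw\Big(\int_{H_\theta}\bar gM+\int|\partial_\xi\bar g|M\Big).$$

Combining these two bounds with (12), (13), and Step 3 yields
$$\int g\,\mathrm d\pi_\theta\le\frac{e^{C\beta}}w\Big(\int_{H_\theta}g\,\mathrm d\pi_\theta+k\int\|\nabla g\|\,\mathrm d\pi_\theta\Big).$$
If $\mu$ has finite FI, cutoff and mollification approximate $\sqrt{\mathrm d\mu/\mathrm d\pi_\theta}$ in $W^{1,2}(\pi_\theta)$ by smooth compactly supported functions. Their squares converge in $W^{1,1}(\pi_\theta)$. The inequality thus holds for $g=\mathrm d\mu/\mathrm d\pi_\theta$, and (1) completes the proof. ∎

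#### A.2.4 Initialization and query count

Take $\mu_0\propto e^{-V_\star}$, which does not depend on $\theta$. Let $Z_\theta$ and $Z_\star$ be the normalizing constants of $V_\theta$ and $V_\star$. Estimate (14) also holds for $V_\star$ with $\chi=0$. Since $2\delta\le w$, it gives
$$\int_{H_\theta}e^{-V_\theta}\le e^{C\beta}wZ_\star,\qquad\mu_0(H_\theta)\le e^{C\beta}w.$$

Enlarging the radius can only decrease $U$. By Lemma A.2(1) and (10), $V_\theta-V_\star\le2\beta\mathbf 1_{H_\theta}$. Hence
$$\mathrm{KL}(\mu_0\|\pi_\theta)=\mathbb E_{\mu_0}(V_\theta-V_\star)+\log\frac{Z_\theta}{Z_\star}\le(2\beta+1)e^{C\beta}w.$$
Choose $w=e^{-C'\beta}$ with $C'$ large enough that the right side is at most one. The requirement $w\ge2\delta$ holds because $k\ge C\beta^2$.

By Proposition A.5, there is a number $\alpha=e^{-C\beta}$ such that
$$\mathrm{FI}(\mu\|\pi_\theta)\le\alpha^2/k^2\quad\Longrightarrow\quad\mu(H_\theta)\ge\alpha.$$
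Suppose a sampler reaches this accuracy for every $\theta$ with at most $Q$ expected queries. Let $t=\lceil2Q/\alpha\rceil$. By Markov's inequality, its run on $V_\theta$ stops within $t$ queries and outputs a point of $H_\theta$ with probability at least $\alpha/2$.

Now run the sampler on $V_\star$ with the same random seed, allowing at most $t$ queries. By (10), the two runs agree until a query lands in $H_\theta$. With probability at least $\alpha/2$, the run on $V_\star$ therefore places a query or its output in $H_\theta$.

The slabs with $\theta\in5\delta\mathbb Z\cap[0,1]$ are disjoint, and there are at least $1/(5\delta)$ of them. Summing over them gives $t+1\ge\alpha/(10\delta)$. Since $k\ge C\beta^2$,
$$Q\ge\frac{\alpha^2}{20\delta}-\alpha\ge e^{ck/\beta}.$$

If $d$ is odd, take $k=d-3$ and append an independent standard Gaussian coordinate. This preserves (9), (10), the KL bound, and Proposition A.5.

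Finally, set $\beta=C_*/L_1$ and replace $V_\theta(z)$ by $V_\theta(z\sqrt{L_0/(C_*\beta)})$. By (9), the new potentials belong to $\mathcal V_2(L_0,L_1)$. The rescaling preserves KL divergence and multiplies FI by $L_0/(C_*\beta)$. This proves Theorem 3.1. ∎

### A.3 Proof of Theorem 3.2

In this subsection and the next, let $\beta=1/L_1$ and $r_0=(L_0L_1)^{-1/2}$. The scale (2) is 1-Lipschitz, because
$$\|\nabla r\|\le r^3L_1^2\|\nabla^2V\|\|\nabla V\|\le rL_1\|\nabla V\|\le1.$$
It also satisfies $\beta(1/r-1/r_0)\le\|\nabla V\|\le\beta/r$. The theorem states that
$$\mathbb E_\pi(r_0/r)^{\beta/2}\le C^{d+\beta}.\tag{15}$$

Rescale so that $r_0=1$, and set $t_0=\frac12e^{-2d/\beta}$. Points with $r\ge t_0$ contribute at most $t_0^{-\beta/2}=2^{\beta/2}e^d$ to (15).

Fix $x$ with $r(x)<t_0$. Let $y(t)$ solve $y'=-\nabla V(y)/\|\nabla V(y)\|$ on $[r(x),1/2]$, starting from $x$. Since $r(y(t))\le t\le1/2$, the gradient stays away from zero and the curve exists on the whole interval. Define
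$$\Delta(t)=\beta\int_{r(x)}^t\frac{\mathrm du}{r(y(u))}.$$
Then $\Delta(t)\ge\beta\log(t/r(x))$ and $V(y(t))\le V(x)-\Delta(t)+\beta/2$.

We claim that some $t\in[t_0,1/2]$ satisfies
$$\big(t/r(y(t))\big)^d\le e^{\Delta(t)/2}.\tag{16}$$
Otherwise, throughout this interval,
$$\frac{\mathrm d}{\mathrm d\log t}e^{-\Delta/(2d)}=-\frac\beta{2d}\cdot\frac t{r(y(t))}\,e^{-\Delta/(2d)}<-\frac\beta{2d}.$$
The interval has logarithmic length $2d/\beta$. A function with values in $(0,1]$ would thus decrease by more than one, which is impossible.

Take $t$ as in (16) and write $y=y(t)$. On $B(y,r(y)/2)$ we have $\|\nabla V\|\le2\beta/r(y)$, so $V\le V(y)+\beta$ there. This ball lies in $B(x,R)$, where $R$ is the power of two in $[2t,4t)$. Consequently,
$$\frac{\pi(B(x,R))}{\operatorname{vol}B(x,R)}\ge\Big(\frac{r(y)}{8t}\Big)^de^{\Delta(t)-3\beta/2}\pi(x)\ge8^{-d}e^{-3\beta/2}\Big(\frac{t_0}{r(x)}\Big)^{\beta/2}\pi(x).$$

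As $x$ varies, $R$ takes at most $2+3d$ values. For each fixed $R$, the left side integrates to one over $x$. Summing over $R$ and integrating proves (15). ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

Here $\beta\ge8$. Let $p=\pi(r<2r_*)$, and assume for now that
$$np\le e^{-2K_0-2}.\tag{17}$$

**Cost of one step.** If the trial has not aborted, then $r\ge r_*$ on $B(Y_i,h)$, so $\|\nabla V\|\le1/h$ there. We use first-order rejection sampling (see Chen et al., 2026a, Section 3.1).

Propose $x$ uniformly in $B(Y_i,h)$. Draw $J\sim\mathrm{Poisson}(2)$ and independent uniform points $z_1,\dots,z_J$ on $[Y_i,x]$. Accept with probability
$$\prod_{j\le J}\frac{1-\langle\nabla V(z_j),x-Y_i\rangle}2.$$
Each factor lies in $[0,1]$, and the product has mean $e^{-1-V(x)+V(Y_i)}\ge e^{-2}$. The accepted point has exactly the required law, at $\mathcal O(1)$ expected cost.

**Success probability.** Without the abort test, the chain preserves $\pi$. Started from $\pi$, one of $X_0,\dots,X_{n-1}$ lies in $\{r<2r_*\}$ with probability at most $np$.

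The path law started from $\mu_0$ has KL divergence at most $K_0$ from the stationary path law. By data processing and (17), it gives that event probability at most $(K_0+\log2)/\log(1/(np))\le1/2$.

Also, $\phi=1$ on at least half the volume of $B(0,h)$, and $V$ oscillates by at most two on $B(Y_I,h)$. A trial therefore succeeds with probability $S\ge e^{-2}/4$.

**Entropy decrease.** Let $f_i\pi$ be the subprobability law of $X_i$ for the chain with the abort test. Set $\tilde f_i=f_i\mathbf 1_{\{r\ge2r_*\}}$ and $g_i(y)=\mathbb E_\pi[\tilde f_i\mid B(y,h)]$. For fixed $x$, write $\langle\cdot\rangle$ for the Lebesgue average over $y\in B(x,h)$, with $\phi$ evaluated at $x-y$.

Then $f_{i+1}=\langle g_i\rangle$. The sampler's output has density $(nS)^{-1}\sum_{i<n}F_i$ relative to $\pi$, where $F_i=\langle\phi^2g_i\rangle$.

Let $\Psi(u)=u\log u-u+1$ and $D_i=\langle(\sqrt{g_i}-\sqrt{f_{i+1}})^2\rangle$. The inequality $\Psi(u)\ge(\sqrt u-1)^2$ gives $\Psi(f_{i+1})+D_i\le\langle\Psi(g_i)\rangle$. By Jensen's inequality and $\Psi(0)=1$,
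$$\int\langle\Psi(g_i)\rangle\,\mathrm d\pi\le\int\Psi(\tilde f_i)\,\mathrm d\pi\le\int\Psi(f_i)\,\mathrm d\pi+p.$$
Telescoping yields
$$\sum_{i<n}\int D_i\,\mathrm d\pi\le K_0+np\le K_0+1.\tag{18}$$

**Fisher information.** Put $a=(F_i/\langle\phi^2\rangle)^{1/2}$. Since $\langle\phi^2\rangle\ge1/2$, the triangle inequality gives $|a-\sqrt{f_{i+1}}|\le\sqrt{2D_i}$. Hence $\langle(\sqrt{g_i}-a)^2\rangle\le(1+\sqrt2)^2D_i$. We also have $\langle\phi^2(\sqrt{g_i}+a)^2\rangle\le4F_i$.

Using $\langle\phi\nabla\phi\rangle=0$, $\|\nabla\phi\|\le2d/h$, and Cauchy–Schwarz,
$$\|\nabla F_i\|=2\big\|\langle\phi\nabla\phi\,(g_i-a^2)\rangle\big\|\le\frac{20d}h\sqrt{D_iF_i}.$$
Convexity of FI and (18) now give
$$\mathrm{FI}(\mu\|\pi)\le\frac1{nS}\sum_{i<n}\int\frac{\|\nabla F_i\|^2}{F_i}\,\mathrm d\pi\le\frac{Cd^2(K_0+1)}{nh^2}.$$

**Parameter choice.** Write $r_*=r_0/u$ with $u\ge1$, so that $h^{-2}=u^2L_0/L_1$. The choice $n=\lceil CWu^2\rceil$ gives FI at most $\varepsilon$. By (15), Markov's inequality, and $\beta\ge8$,
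$$np\le C_1^{d+\beta}Wu^{2-\beta/2}\le C_1^{d+\beta}Wu^{-\beta/4}$$
for a universal $C_1\ge1$. Taking $u=(C_1^{d+\beta}e^{2K_0+2}W)^{4/\beta}$ ensures (17). The expected number of queries is $\mathcal O(n/S)$, which is at most $Ce^{CL_1(d+K_0)}W^{1+8L_1}$. This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** For $\gamma<2$, $t\ge0$, and $\lambda>0$,
$$L_1t^\gamma\le\lambda t^2+L_1(L_1/\lambda)^{\gamma/(2-\gamma)}.$$
Thus $\mathcal V_\gamma(L_0,L_1)\subset\mathcal V_2\big(L_0+L_1(L_1/\lambda)^{\gamma/(2-\gamma)},\lambda\big)$. Theorem 3.3 with $\lambda=1/(8+d+K_0)$ proves item 1.

For $\gamma\ge2$, the inequality $t^2\le1+t^\gamma$ gives $\mathcal V_2(L_0/2,\min\{1,L_0/2,L_1\})\subset\mathcal V_\gamma(L_0,L_1)$. Theorem 3.1 then proves item 2.

Item 3 combines Theorems 3.1 and 3.3, since $\log W=\mathcal O(\log d)$. ∎

### A.5 Proof of Theorem 3.5

**Construction.** Let $\alpha=1/(\gamma-1)\in(0,1)$, and choose $\kappa>0$ with $4\alpha\kappa^{1-\gamma}\le L_1$. Given a positive 4-Lipschitz function $\ell$ on $[0,1]$ with $\ell(0)=\ell(1)=1$, define $V(0)=0$ and
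$$V'(x)=\begin{cases}(\kappa+L_0x)\vee(-\kappa),&x\le0,\\ \kappa\,\ell(x)^{-\alpha},&0\le x\le1,\\ \kappa,&x\ge1.\end{cases}$$
Since $\alpha+1=\alpha\gamma$, we have $V\in\mathcal V_\gamma(L_0,L_1)$.

For $\omega\in\{0,1\}^n$, let $I_0=[0,1]$, and let $I_j$ be the second or fourth fifth of $I_{j-1}$ according to $\omega_j$. Set $\ell=5^{-j}$ at the endpoints of $I_j$, and interpolate linearly on the two components of $I_{j-1}\setminus I_j$. On $I_n$, set
$$\ell(x)=\zeta\vee\big(5^{-n}-4\operatorname{dist}(x,\partial I_n)\big).$$
Let $V_\omega^0$ correspond to $\zeta=5^{-n}$. As $\zeta\downarrow0$, the integral $\int_{I_n}V'$ increases continuously to infinity. Let $V^1_\omega$ correspond to the value of $\zeta$ at which it has increased by one.

**The output laws must differ.** Constants in this paragraph depend only on $\gamma,L_0,L_1$. Since $\sum_j5^{-j+(j+1)\alpha}<\infty$, all these potentials satisfy $\big|V(x)-\kappa|x|\big|\le B$, uniformly in $n$ and $\omega$. The initial law $\mu_0\propto e^{-\kappa|x|}$ is therefore valid with $K_0=2B$. Lemma A.1 with $t_*=0$, together with (1), gives $\mathrm{TV}(\mu,\pi)\le B'\sqrt{\mathrm{FI}(\mu\|\pi)}$.

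The difference $V^1_\omega-V_\omega^0$ is nonnegative, vanishes on $(-\infty,0]$, and equals one on $[1,\infty)$. The two targets thus assign probabilities to $(-\infty,0]$ that differ by at least a fixed $c'>0$. For $\varepsilon=(c'/(4B'))^2$, the two output laws must be at least $c'/2$ apart in total variation.

**The output laws cannot differ.** Suppose the expected query count is at most $Q<\infty$. Run the sampler on $V^0_\omega$ with $\omega$ uniform. After a query at $x$, reveal the bits of $\omega$ up to the first $j$ with $x\notin I_j$, or all bits if $x\in I_n$. These bits determine the reply.

The unrevealed bits remain uniform, and the two candidates for each interval are disjoint. Each query therefore reveals at most two new bits in expectation. By Markov's inequality, for some $\omega$ the first $t$ queries hit $I_n$ with probability at most $2t/n$.

The derivatives of $V_\omega^0$ and $V^1_\omega$ agree outside $I_n$. Coupling the two runs shows that their output laws are within $2t/n+Q/t$ in total variation. Taking $t=\lceil\sqrt n\rceil$ and letting $n\to\infty$ gives a contradiction. ∎

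### A.6 Verification of Remark 2

For $V(x)=e^{x^4}$ and every $\gamma>1$, we have $|V''|\le L_0+|V'|^\gamma$ for some $L_0$. We also have $V''\le C+(V')^2/2$.

For a smooth compactly supported $\sqrt{\mathrm d\mu/\mathrm d\pi}$, integration by parts gives
$$\mathbb E_\mu(V')^2\le\mathbb E_\mu V''+\big(\mathrm{FI}(\mu\|\pi)\,\mathbb E_\mu(V')^2\big)^{1/2}.$$
Hence $\mathbb E_\mu(V')^2\le C(1+\mathrm{FI}(\mu\|\pi))$. Approximation and Fatou's lemma extend this to every $\mu$.

During the first step of A-LMC, the interpolated state is a nondegenerate Gaussian conditional on $X_0$. Every such Gaussian gives $(V')^2$ infinite expectation. The time-averaged law inherits this infinite moment, so its FI is infinite. ∎

## Appendix B: Related Work

### B.1 Non-Log-Concave Sampling

The closest lower bound is that of Chewi et al. (2023). They hide a bump of substantial mass and use a Poincaré inequality to show that any law with small FI must charge it. Our final counting argument follows their scheme. Their potentials are globally smooth, so their bounds are necessarily polynomial. The new step here is the construction of a target in $\mathcal V_2$ that drives mass to an exponentially small scale without a bottleneck.

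The exponential bounds of Lee et al. (2018) and He and Zhang (2025) concern total variation for globally smooth targets, on which FI remains tractable. Zhou and Suzuki (2026) prove an $\exp(\Omega(\log^{1/3}d))$ bound for well-conditioned log-concave sampling.

Our sampler is a uniform-kernel variant of the proximal sampler (Lee et al., 2021), with restarts in the spirit of Kook et al. (2024). Bounding FI by the entropy lost in one proximal step is the approach of Chewi and Wibisono (2026).

### B.2 Generalized Smoothness in Optimization

Zhang et al. (2020) introduced linear curvature growth, and Chen et al. (2023) gave the symmetric formulation. Li et al. (2023) analyzed subquadratic growth and showed that gradient descent with a constant step can be exponentially slow at the quadratic boundary. Tyurin (2025) removed that obstruction with adaptive steps. Theorem 3.1 shows that no choice of algorithm removes the obstruction for sampling.

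### B.3 Geometric Tools

The lattice in Appendix A.2.1 comes from the greedy argument of Rogers (1950). The use of monotone matchings to prevent collisions is the mechanism behind displacement interpolation (McCann, 1997). Monotonicity of $v(\lambda,R)$ in $\lambda$ is an elementary case of the Kneser–Poulsen problem. Lemma A.2 glues the regularizations of Lasry and Lions (1986) with a Whitney-type partition of unity.
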